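# A PTAS for mountain passes and low-dimensional barcodes of fixed-degree polynomials over the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, Laurent and Parrilo showed that the grid of points with denominator $k$ approximates the minimum of a polynomial $p$ of fixed degree $d$ over the standard simplex in $\mathbb R^n$. Their error bound, relative to the range $R$ of $p$, does not depend on $n$. We ask whether the grid also locates the other levels at which the topology of the sublevel sets of $p$ changes. We show that a skeleton of the grid, of dimension at most $2j+1$, reproduces the $j$-dimensional persistence barcode of $p$ to within $4d^4R\sqrt{j+1}/k$. We also show that the finite bars of this barcode have length at most $2d^4R\ln n/\sqrt{j+1}$. Each bound is attained, up to a constant factor, by an infinite family of quadratic forms. For fixed $d$ we obtain polynomial time approximation schemes for mountain pass values and for the barcode in each fixed dimension, and a quasi-polynomial scheme for all dimensions together. Already for $d=2$, exact mountain pass values are PSPACE-hard to compute, and the exponential time hypothesis excludes a polynomial time scheme when $j$ is part of the input.

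*MSC:* 90C26; 55N31; 68W25

*Keywords:* Global optimization; Standard simplex; Mountain pass; Persistent homology; Approximation algorithm

## 1. Introduction

### 1.1. The problem and its complexity

Let $d,n\ge2$, and let $p$ be a polynomial of degree at most $d$ on

$$\Delta:=\Big\{x\in\mathbb R^n_+ \;\Big|\; \sum_a x_a=1\Big\}.$$

Write $R:=p_{\max}-p_{\min}$ for its range on $\Delta$; we assume $R>0$. For $X\subseteq\Delta$, put

$$X^t:=\{x\in X\mid p(x)\le t\}.$$

The minimum $p_{\min}$ is the level at which $\Delta^t$ becomes nonempty. This paper concerns the changes that $\Delta^t$ undergoes afterwards. The simplest is the merging of two components. For $u,v\in\Delta$, the *mountain pass value* $p_{\rm pass}(u,v)$ is the least $t$ for which $\Delta^t$ contains a path from $u$ to $v$.

Changes in homology are recorded by barcodes [4,13]. We use coefficients in $\mathbb F_2$. For a compact semialgebraic set $X\subseteq\Delta$, the *barcode* $\mathcal B_j(p,X)$ is a finite multiset of intervals $[b,b')$, called bars. It is determined by the rule that the rank of $H_j(X^s)\to H_j(X^t)$ is the number of bars containing $[s,t]$. We write $\mathcal B_j(p):=\mathcal B_j(p,\Delta)$. The only infinite bar of $p$ on $\Delta$ is $[p_{\min},\infty)\in\mathcal B_0(p)$. The other bars of $\mathcal B_0(p)$ begin at local minimum values and end at mountain pass values.

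Barcodes are compared in the *bottleneck distance*, denoted $\operatorname{dist}$. It is at most $\delta$ if, after deleting some bars of length at most $2\delta$, one can match the remaining bars so that corresponding endpoints differ by at most $\delta$.

Exact barcodes can be very large. If $A_G$ is the adjacency matrix of a perfect matching, then $x^{\mathrm T}(I+2A_G)x$ has $2^{n/2}$ isolated global minimizers, and each contributes a bar. We will also see that computing a single mountain pass value is PSPACE-hard.

### 1.2. Approximations using the grid

Let $\Delta(k):=\{x\in\Delta\mid kx\in\mathbb Z^n\}$. Extending the quadratic case of Bomze and De Klerk [6], De Klerk, Laurent and Parrilo [10] proved that

$$\min_{x\in\Delta(k)}p(x)-p_{\min}\le\frac1k\binom d2\binom{2d-1}{d}d^d\,R\qquad(k\ge d).$$

For fixed $d$, this gives a polynomial time approximation scheme (PTAS) for the minimum. Proofs by random sampling appear in [11,20]. Bernasconi et al. [5] use sampling to approximate the joint value set of several polynomials.

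These arguments round one point at a time, and the rounding is not continuous, so they do not apply to paths or cycles. Nor is the grid dense: the barycenter of $\Delta$ has $\ell_1$-distance at least $2(1-k/n)$ from it. We ask whether the grid nevertheless captures the topology of the sublevel sets. To make this precise, define

$$\Delta(k,j):=\{x\in\Delta\mid kx_a\notin\mathbb Z\text{ for at most }2j+2\text{ indices }a\}.$$

This is the $(2j+1)$-skeleton of the subdivision of $\Delta$ by the hyperplanes $kx_a\in\mathbb Z$. Its vertex set is $\Delta(k)$, and it has $n^{O(k+j)}$ cells. In particular, $\Delta(k,0)$ is the *grid graph*, in which two grid points are joined if they differ by some $(e_a-e_b)/k$.

### 1.3. Earlier work on barcodes

Basu and Karisani [4] compute the barcodes of a polynomial on a compact semialgebraic set exactly. For the simplex, their complexity bound is $(nd)^{n^{O(j+1)}}$. The usual route to approximate barcodes is a fine triangulation of the whole domain [9], whose size is also exponential in $n$. We know of no earlier scheme that is polynomial in $n$, even for $d=2$ and $j=0$.

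Filtrations of spaces of probability measures by particular quadratic functionals are studied by Adams et al. [1]. Balitskiy et al. [3] bound the lengths of Čech and Vietoris–Rips bars in terms of widths.

We will use the stability theorem [8,13]. Suppose the homology groups of two filtrations are linked by maps in both directions that raise the level by at most $\delta$. If these maps are compatible with inclusions, and their composites are induced by inclusions, then the barcodes are at distance at most $\delta$. This applies in particular to two functions that differ by at most $\delta$.

### 1.4. Main results

Our first theorem answers the question of Section 1.2.

**Theorem 1.1.** *Let $k\ge1$, $j\ge0$, $Y:=\Delta(k,j)$ and*

$$\delta:=\frac{4d^4\sqrt{j+1}}{k}\,R.$$

*There are linear maps $\rho_t:H_j(\Delta^t)\to H_j(Y^{t+\delta})$, compatible with increasing $t$, such that both composites*

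$$H_j(Y^t)\to H_j(\Delta^t)\xrightarrow{\rho_t}H_j(Y^{t+\delta}),\qquad H_j(\Delta^t)\xrightarrow{\rho_t}H_j(Y^{t+\delta})\to H_j(\Delta^{t+\delta})$$

*are induced by inclusion. In particular, $\operatorname{dist}(\mathcal B_j(p),\mathcal B_j(p,Y))\le\delta$.*

This estimate weakens as $j$ grows. For large $j$, however, all bars are short.

**Theorem 1.2.** *Every finite bar of $\mathcal B_j(p)$ has length at most*

$$\frac{2d^4\ln n}{\sqrt{j+1}}\,R.$$

As in [10], we measure accuracy relative to the range.

**Definition 1.3.** An *$\varepsilon$-approximation* of $\mathcal B_j(p)$ is a barcode at distance at most $\varepsilon R$ from it. A path from $u$ to $v$ in $\Delta$ is *$\varepsilon$-optimal* if $p\le p_{\rm pass}(u,v)+\varepsilon R$ along it.

**Theorem 1.4.** *Fix $d$. For rational data and $0<\varepsilon\le1$, the following can be computed in the stated time, up to a factor polynomial in the input size:*

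(i) *an $\varepsilon$-optimal polygonal path between two given points, in time $n^{O(1/\varepsilon)}$;*

(ii) *an $\varepsilon$-approximation of $\mathcal B_j(p)$, in time $n^{O(j+\sqrt{j+1}/\varepsilon)}$;*

(iii) *$\varepsilon$-approximations of $\mathcal B_j(p)$ for all $j$, in time $n^{O(\varepsilon^{-2}\log^2n)}$.*

The next theorem shows that the dependence on $j$ in Theorems 1.1 and 1.2 is needed.

**Theorem 1.5.** (i) *If $j+2$ is a power of two and $10^4(j+1)\le k\le(j+1)^2/4$, then some quadratic form satisfies*

$$\operatorname{dist}\big(\mathcal B_j(p),\mathcal B_j(p,\Delta(k,j))\big)\ge\frac{\sqrt{j+1}}{24k}\,R.$$

*For every $j\ge0$ and $k\ge10^4(j+1)^{3/2}$, some quadratic form makes this distance at least $R/(8k)$.*

(ii) *Let $m\ge2$ and $s\ge1$ be powers of two. Some quadratic form in at most $(8s)^m$ variables has a bar of length at least $R/(2\sqrt s)$ in dimension $j=m^2s-1$.*

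In (ii), Theorem 1.2 gives the upper bound $32R\ln(8s)/\sqrt s$, so the two bounds agree up to a constant when $s$ is bounded. With $s=1$, bars of length $R/2$ occur in dimensions of order $\log^2n$.

Finally, exact computation is hard, and Theorem 1.4(iii) is unlikely to hold in polynomial time. Recall that the exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{c\nu})$.

**Theorem 1.6.** (i) *Deciding whether $p_{\rm pass}(u,v)\le t$ is PSPACE-hard for quadratic forms.*

(ii) *Assume ETH. There is an $\varepsilon>0$ for which no polynomial time algorithm, given a quadratic form $p$ and an integer $j$, computes an $\varepsilon$-approximation of $\mathcal B_j(p)$.*

Theorems 1.1 and 1.2 rest on the same observation: the Hessian of $p$ has few large eigenvalues. A small concave perturbation of $p$ therefore has large Morse index on every cell outside $\Delta(k,j)$. A small convex perturbation has small Morse index everywhere.

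## 2. Approximating barcodes on the simplex: Proofs

### 2.1. Estimating the eigenvalues of the Hessian

Put $M:=2d^4R$. For $x\in\Delta$, define the symmetric matrix $A=A(x)$ by

$$A_{ab}:=(e_a-x)^{\mathrm T}\nabla^2p(x)\,(e_b-x).$$

If $\sum_av_a=0$, then $v=\sum_av_a(e_a-x)$, and so $v^{\mathrm T}\nabla^2p(x)v=v^{\mathrm T}Av$.

**Lemma 2.1.** *We have $|A_{ab}|\le M$ for all $a,b$. Consequently,*

$$|v^{\mathrm T}\nabla^2p(x)v|\le M\|v\|_1^2\qquad\text{if }\textstyle\sum_av_a=0.\tag{2.1}$$

**Proof.** Markov's inequality for the second derivative [7] gives $\|g''\|\le\frac43d^2(d^2-1)\|g\|$ for polynomials $g$ of degree at most $d$, in the supremum norm on $[0,1]$. For $y\in\Delta$, apply it to

$$g(s):=p(x+s(y-x))-\tfrac12(p_{\max}+p_{\min}).$$

Since $g''(0)=y^{\mathrm T}Ay$, we get $|y^{\mathrm T}Ay|\le M/3$. In particular $|A_{aa}|\le M/3$. For $y=(e_a+e_b)/2$ we have $A_{ab}=2y^{\mathrm T}Ay-\frac12(A_{aa}+A_{bb})$, and the claim follows. □

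The next lemma is a weighted form of the standard count of large eigenvalues by the Frobenius norm.

**Lemma 2.2.** *Let $A$ be a symmetric matrix with $|A_{ab}|\le M$, let $w_a>0$ with $\sum_aw_a=1$, and let $\eta>0$. A subspace on which $v^{\mathrm T}Av\ge\eta\sum_av_a^2/w_a$ has dimension at most $M^2/\eta^2$.*

**Proof.** If the dimension is $q$, then the matrix $(\sqrt{w_aw_b}\,A_{ab})$ has at least $q$ eigenvalues that are at least $\eta$. Hence $q\eta^2\le\sum_{a,b}w_aw_bA_{ab}^2\le M^2$. □

### 2.2. From the index to homology

Let $\sigma$ be a polytope of dimension $m\ge1$, with relative interior $\Omega$. Hessians are taken in its affine hull. The following argument is that of Andreotti and Frankel; see [18, §7].

**Lemma 2.3.** *Let $G:\Omega\to\mathbb R$ be smooth and bounded. If its Hessian has at most $q$ negative eigenvalues at every point, then $\tilde H_i(\{G<t\})=0$ for all $i\ge q$ and all $t$.*

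**Proof.** Take a reduced $i$-cycle in $\{G<t\}$. On its compact support, $G\le t-4\gamma$ for some $\gamma>0$. Choose a smooth convex function $b\ge0$ on $\Omega$ that tends to infinity at $\partial\sigma$ and is at most $\gamma$ on the support; a shifted and scaled logarithmic barrier will do. By Sard's theorem, there is a linear function $\ell$ with $|\ell|\le\gamma$ on $\sigma$ such that $G':=G+b+\ell$ is a Morse function.

The sublevel sets of $G'$ are compact, and its critical points have index at most $q$. Choose a regular value $t'\in(t-2\gamma,t-\gamma)$. The set $Z:=\{G'\le t'\}$ contains the cycle and lies in $\{G<t\}$. By Morse theory, $\Omega$ arises from $Z$, up to homotopy, by attaching cells of dimension at most $q$. Thus $H_{i+1}(\Omega,Z)=0$. As $\Omega$ is contractible, $\tilde H_i(Z)=0$, and the cycle bounds. □

**Corollary 2.4.** *Let $F$ be a polynomial whose Hessian has at least $q$ negative eigenvalues at every point of $\sigma$, and let $Z:=\{x\in\sigma\mid F(x)\le t\}$. Then $H_i(Z,Z\cap\partial\sigma)=0$ for $i<q$.*

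**Proof.** This is clear if $Z=\sigma$, since $q\le m$. Otherwise, consider $Z':=(Z\cup\partial\sigma)/\partial\sigma$ inside the sphere $\sigma/\partial\sigma$. It is a finite CW complex, since compact semialgebraic sets can be triangulated simultaneously. Its complement is $W:=\{x\in\Omega\mid-F(x)<-t\}$. Excision and Alexander duality give

$$H^i(Z,Z\cap\partial\sigma)\cong\tilde H^i(Z')\cong\tilde H_{m-1-i}(W).$$

The Hessian of $-F$ has at most $m-q$ negative eigenvalues, and $m-1-i\ge m-q$. So the last group vanishes by Lemma 2.3. Over a field, homology vanishes together with cohomology. □

### 2.3. Estimating the error of the grid via a concave perturbation

We add to $p$ a penalty that vanishes on the grid and is concave on each cell. For $j=0$, this use of concavity is akin to pipage rounding [2].

**Proof of Theorem 1.1.** Let $\psi$ be the function of period 1 with $\psi(s)=s(1-s)$ on $[0,1]$. Put $\eta:=4M\sqrt{j+1}$ and

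$$F(x):=p(x)+\frac{\eta}{2k^2}\sum_a\psi(kx_a).$$

Since $0\le\psi(s)\le s$ for $s\ge0$, and $\eta/(2k)=\delta$, we have

$$p\le F\le p+\delta\quad\text{on }\Delta.\tag{2.2}$$

A *cell* is the closure of a nonempty set of points of $\Delta$ obtained by prescribing all the integers $\lfloor kx_a\rfloor$ and the set $S=\{a\mid kx_a\notin\mathbb Z\}$. Its directions are the zero-sum vectors supported on $S$. The cells subdivide $\Delta$, and $Y$ is the union of those with $|S|\le2j+2$. On each cell, $F$ is a polynomial with Hessian form

$$v\mapsto v^{\mathrm T}A(x)v-\eta\|v\|_2^2.\tag{2.3}$$

Let $\sigma$ be a cell not contained in $Y$. Choose $2j+3$ indices in $S$, and let $E$ be the space of zero-sum vectors supported on them, so that $\dim E=2j+2$. Apply Lemma 2.2 to the corresponding principal submatrix, with equal weights and with $\eta/(2j+3)$ in place of $\eta$. A subspace of $E$ on which (2.3) is nonnegative has dimension at most

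$$\frac{M^2(2j+3)^2}{\eta^2}\le\frac9{16}(j+1)<j+1.$$

So (2.3) has at least $j+2$ negative eigenvalues at every point of $\sigma$.

Write $X_F^t:=\{x\in X\mid F(x)\le t\}$. Build $\Delta$ from $Y$ by adding the missing cells in order of increasing dimension. When a cell $\sigma$ is added to the current complex $X$, we have $\sigma\cap X=\partial\sigma$. Excision and Corollary 2.4 give

$$H_i\big((X\cup\sigma)_F^t,X_F^t\big)\cong H_i\big(\sigma_F^t,(\partial\sigma)_F^t\big)=0\qquad(i\le j+1).$$

Each addition therefore preserves $H_j$, and $H_j(Y_F^t)\to H_j(\Delta_F^t)$ is an isomorphism for every $t$. Using (2.2), define $\rho_t$ as the composite

$$H_j(\Delta^t)\to H_j(\Delta_F^{t+\delta})\cong H_j(Y_F^{t+\delta})\to H_j(Y^{t+\delta}).$$

The outer maps are induced by inclusions, and the middle map is the inverse of one. The required identities follow from $Y^t\subseteq Y_F^{t+\delta}$ and $\Delta_F^{t+\delta}\subseteq\Delta^{t+\delta}$. The stability theorem gives the last assertion. □

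### 2.4. Estimating the length of a bar via a convex perturbation

**Proof of Theorem 1.2.** Let $\eta>M/\sqrt{j+1}$. On the relative interior $\Omega$ of $\Delta$, consider the entropy regularization

$$G(x):=p(x)+\eta\sum_ax_a\ln x_a.$$

Then $p-\eta\ln n\le G\le p$, and the Hessian form of $G$ is $v^{\mathrm T}A(x)v+\eta\sum_av_a^2/x_a$. By Lemma 2.2, applied to $-A(x)$ with $w=x$, this form has at most $M^2/\eta^2<j+1$ negative eigenvalues. Lemma 2.3 gives $\tilde H_j(\{G<t\})=0$ for all $t$.

Take a reduced $j$-cycle in $\Delta^t$, and let $\gamma>0$. Shrinking the cycle slightly towards the barycenter moves it into $\Omega$ without leaving $\{p<t+\gamma\}$. It then lies in $\{G<t+\gamma\}$ and bounds there. This set is contained in $\Delta^{t+\gamma+\eta\ln n}$.

The finite bars are exactly the bars of reduced homology, so none is longer than $\gamma+\eta\ln n$. Now let $\gamma\to0$ and $\eta\to M/\sqrt{j+1}$. □

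### 2.5. The algorithms

**Proof of Theorem 1.4.** (i) We may assume that $u$ and $v$ are vertices of the simplex. Indeed, replace $p$ by $\tilde p(x,s,s'):=p(x+su+s'v)$ on the simplex in $\mathbb R^{n+2}$. It has the same range. A path between the two new vertices projects to a path from $u$ to $v$ with the same values. Conversely, a path from $u$ to $v$ in the face $s=s'=0$ extends to the new vertices by segments on which $\tilde p$ is constant.

Now $u,v\in\Delta(k)$. Apply Theorem 1.1 with $j=0$ to the class $[u]-[v]$. It shows that the grid graph has a walk from $u$ to $v$ whose vertices satisfy $p\le p_{\rm pass}(u,v)+4d^4R/k$. A walk minimizing the largest vertex value can be found in time polynomial in the size of the graph. Along an edge, by (2.1), $p$ exceeds the larger endpoint value by at most $\frac18M(2/k)^2=d^4R/k^2$. So $k=\lceil5d^4/\varepsilon\rceil$ suffices.

(ii) The barcode is empty for $j\ge n$, so let $j<n$. Take $k=\lceil8d^4\sqrt{j+1}/\varepsilon\rceil$, so that $\delta\le\varepsilon R/2$ in Theorem 1.1. Cut $Y=\Delta(k,j)$ by the hyperplanes $(j+1)kx_a\in\mathbb Z$, and take the barycentric subdivision.

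There are at most $(n+1)^{k+2j+2}$ cells in $Y$. Each is cut into at most $(2j+3)^{2j+2}$ pieces, of dimension at most $2j+1$ and with at most $4j+4$ facets. The triangulation therefore has $n^{O(k+j)}$ simplices, and it can be listed in time polynomial in this bound.

On each simplex at most $2j+2$ coordinates vary, each by at most $1/((j+1)k)$. The $\ell_1$-diameter is thus at most $2/k$. By Taylor's formula and (2.1), the piecewise linear interpolant $\hat p$ of $p$ satisfies

$$|\hat p-p|\le\tfrac12M(2/k)^2\le\varepsilon R/2\quad\text{on }Y.$$

The barcode of $\hat p$ is computed by matrix reduction in time polynomial in the size of the triangulation [13]. By stability, it is an $\varepsilon$-approximation of $\mathcal B_j(p)$.

(iii) If $j+1>d^8\varepsilon^{-2}\ln^2n$, then $j\ge1$, and Theorem 1.2 shows that the empty barcode is an $\varepsilon$-approximation. For the remaining $j$, use (ii). □

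## 3. Lower bounds for quadratic forms: Proofs

### 3.1. The error of the grid

**Lemma 3.1.** *Let $j\ge1$ and $J:=j+1$. Let $V$ be a $J\times n$ matrix with columns $v_a\in\{\pm1\}^J$, such that the entries of a uniformly random column are 4-wise independent uniform signs. Suppose that $|v_a^{\mathrm T}v_b|\le L$ for $a\ne b$, where $L\ge\sqrt J$, and that $3072L\sqrt J\le k\le n/4$. Then $p(x):=J\|x\|_2^2-\|Vx\|_2^2$ satisfies*

$$\operatorname{dist}\big(\mathcal B_j(p),\mathcal B_j(p,\Delta(k,j))\big)\ge\frac{J}{8Lk}\,R.$$

**Proof.** As $p(x)=-\sum_{a\ne b}v_a^{\mathrm T}v_b\,x_ax_b$, we have $R\le2L$. Hence $\delta\le1/24$ in Theorem 1.1.

The barycenter $c$ satisfies $Vc=0$, so $p(x)=J/n+p(x-c)$ on $\Delta$. For $t\ge J/n$, the set $\Delta^t$ is therefore star-shaped about $c$. So every bar of $\mathcal B_j(p)$ ends at or before $J/n\le J/(4k)$.

We now find a bar of $Y:=\Delta(k,j)$ that ends later. For a unit vector $\theta\in\mathbb R^J$, regard $\xi_a:=\theta^{\mathrm T}v_a$ as a random variable. It has $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$. By Hölder's inequality, its positive part satisfies $\mathbb E\xi_+=\frac12\mathbb E|\xi|\ge1/\sqrt{12}$. Define a continuous map $S^j\to\Delta$ by

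$$x(\theta)_a:=\frac{(\xi_a)_+}{n\,\mathbb E\xi_+}.$$

Then

$$\|x(\theta)\|_2^2\le\frac{12}n,\qquad\theta^{\mathrm T}Vx(\theta)=\frac{\mathbb E\xi_+^2}{\mathbb E\xi_+}\ge\frac1{\sqrt{12}}.$$

Thus $p(x(\theta))\le12J/n-1/12\le-1/24$. Moreover, $\theta\mapsto Vx(\theta)$ is homotopic in $\mathbb R^J\setminus\{0\}$ to the inclusion of $S^j$.

By Theorem 1.1, some $\beta\in H_j(Y^0)$ has the same image in $H_j(\Delta^0)$ as the sphere $x(\cdot)$. Since $V$ has no zero on $\Delta^0$, the class $V_*\beta\in H_j(\mathbb R^J\setminus\{0\})$ is nonzero.

A point $x\in Y$ has at most $k+2J\le2k$ nonzero coordinates, so $\|x\|_2^2\ge1/(2k)$. For $0\le t<J/(2k)$, it follows that $V$ has no zero on $Y^t$, and so $\beta$ survives in $Y^t$. Hence $\mathcal B_j(p,Y)$ has a bar containing $[0,J/(2k))$. Deleting or matching this bar costs at least $J/(4k)\ge JR/(8Lk)$. □

**Proof of Theorem 1.5(i).** Let $q=J+1$ be a power of two. Index rows by $u\in\mathbb F_q\setminus\{0\}$ and columns by $(a,b)\in\mathbb F_q^2$, and take the entries $(-1)^{\operatorname{Tr}(au+bu^3)}$. The columns form the dual of the double-error-correcting BCH code, so their entries are 4-wise independent. By the Carlitz–Uchiyama bound, inner products of distinct columns are at most $2\sqrt q+1\le3\sqrt J$ in absolute value; see [17, Chapter 9]. Lemma 3.1 with $L=3\sqrt J$ and $n=q^2$ gives the first claim.

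For the second claim with $j\ge1$, take all vectors of $\{\pm1\}^J$, repeated equally often so that $n\ge4k$, and put $L=J$. For $j=0$, take $p=\|x\|_2^2$ with $n$ large. Then $R<1$, and the minimum is $1/n$ on $\Delta$ but at least $1/(k+2)$ on $\Delta(k,0)$. □

### 3.2. Long bars from pairs of polytopes

Let $r\ge2$. Let $K\subset\mathbb R^r$ be a full-dimensional polytope with $K=-K$, given as the convex hull of the columns of a matrix $U$. Let $P=\{z\mid w_b^{\mathrm T}z\le1\text{ for all }b\}$ be bounded, where the $w_b$ are the columns of a matrix $W$. Write $\|\cdot\|_K$ and $\|z\|_P=\max_bw_b^{\mathrm T}z$ for the two gauges. Let $\lambda$ and $\Lambda$ be the minimum and maximum of $\|\cdot\|_P$ on $\partial K$.

**Lemma 3.2.** *On the standard simplex in the variables $(x,y)$, the form $p(x,y):=-(Ux)^{\mathrm T}Wy$ has range $R\le\Lambda/2$. Its barcode $\mathcal B_{r-1}(p)$ consists of the single bar $[-\lambda/4,0)$.*

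**Proof.** We have $\|Ux\|_K\le\|x\|_1$, $z^{\mathrm T}Wy\le\|z\|_P\|y\|_1$ and $\|x\|_1\|y\|_1\le1/4$. Hence $|p|\le\Lambda/4$.

Choose a point $(x^0,0)$ of the simplex with $Ux^0=0$. Contracting towards it by a factor $s$ multiplies $p$ by $s^2$. So $\Delta^t$ is contractible for $t\ge0$.

For $t<0$, the same three inequalities show that $\varphi(x,y):=Ux/\|Ux\|_K$ maps $\Delta^t$ into

$$\Sigma_t:=\{z\in\partial K\mid\|z\|_P\ge-4t\}.$$

It is onto: given $z$, take $x$ with $\|x\|_1=1/2$ and $Ux=z/2$, and take $y=e_b/2$ with $w_b^{\mathrm T}z=\|z\|_P$. The fiber over $z$ is given by

$$Ux=sz,\qquad s>0,\qquad z^{\mathrm T}Wy\ge|t|/s,$$

and is therefore convex. By the Vietoris–Begle theorem [22], a continuous surjection between compact triangulable spaces with acyclic fibers induces isomorphisms in homology. So $H_{r-1}(\Delta^t)\cong H_{r-1}(\Sigma_t)$, compatibly with inclusions.

For $-\lambda/4\le t<0$, the set $\Sigma_t$ is the whole sphere $\partial K$. For $t<-\lambda/4$ it is a proper compact subset, and $H_{r-1}(\Sigma_t)=0$. □

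We apply this to polytopes with few vertices and few facets. They come from alternating sums and maxima of norms, as in the example of Figiel, Lindenstrauss and Milman [14].

Let $m=2^h$ and $\Gamma:=\mathbb F_2^{2h}$, so that $|\Gamma|=m^2$. Define a norm $N=N_h$ on $\mathbb R^\Gamma$ by $N_0(z):=|z|$ and

$$N_{h+1}(z):=\tfrac12\max\big\{N_h(z^{00})+N_h(z^{01}),\;N_h(z^{10})+N_h(z^{11})\big\}.$$

Here $z$ is split according to the first two bits of the index. Induction on $h$ gives the following properties.

(a) $N$ is invariant under translations of $\Gamma$, equals 1 at the all-ones vector, and satisfies $\|z\|_1\le m^2N(z)$.

(b) $N(z)=\max_E\frac1m\sum_{b\in E}|z_b|$, where $E$ runs over $2^{m-1}$ subsets of $\Gamma$ of size $m$.

(c) Suppose the unit ball of a norm on $\mathbb R^s$ has $v$ vertices and $f$ facets. Then the unit ball of $z\mapsto N((\|z_b\|)_{b\in\Gamma})$ on $(\mathbb R^s)^\Gamma$ has $(4v)^m/4$ vertices and $(2f)^m/2$ facets. Each vertex has $m$ nonzero blocks $z_b$.

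For (c), note that a sum of norms on complementary coordinates adds the numbers of vertices and multiplies the numbers of facets. A maximum does the opposite. So one step replaces $(v,f)$ by $(4v^2,2f^2)$.

**Proof of Theorem 1.5(ii).** Let $T$ be an $s\times s$ Hadamard matrix. For $z\in\mathbb R^s$,

$$s^{-1/2}\|z\|_1\le\|z\|_2\le\|Tz\|_\infty\le\|z\|_1.$$

Let $K$ and $P$ be the unit balls in (c) for the norms $\|z\|_1$ and $\|Tz\|_\infty$, respectively. Then $r=m^2s$ and $s^{-1/2}\le\lambda\le\Lambda\le1$. Lemma 3.2 gives a form in $(8s)^m/4+(4s)^m/2$ variables, with $R\le1/2$ and a bar of length at least $1/(4\sqrt s)$. □

### 3.3. Exact mountain pass values

**Proof of Theorem 1.6(i).** Let $S_0,S_1$ be stable sets of size at least $\kappa\ge1$ in a graph $G$ on $n$ nodes. Call them *equivalent* if one can be turned into the other by adding or deleting one node at a time, through stable sets of size at least $\kappa$. Deciding equivalence is PSPACE-complete [16].

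We use a penalized version of the Motzkin–Straus form [19],

$$p(x):=x^{\mathrm T}(I+4n^4A_G)x.$$

Let $u,v$ be the uniform distributions on $S_0,S_1$. We claim that $p_{\rm pass}(u,v)\le1/\kappa$ if and only if the two sets are equivalent.

Given a sequence of stable sets, join consecutive uniform distributions by segments. On each segment $p=\|x\|_2^2$ is convex, and hence at most $1/\kappa$.

Conversely, for $x\in\Delta^{1/\kappa}$ put $S(x):=\{a\mid x_a>1/(2n^2)\}$. This set is stable, since an edge in it would give $p(x)>2$. It carries mass at least $1-1/(2n)$, and $\|x\|_2^2\le1/\kappa$. By the Cauchy–Schwarz inequality,

$$|S(x)|\ge\kappa\big(1-\tfrac1{2n}\big)^2>\kappa-1.$$

Since $S(x')\supseteq S(x)$ for $x'$ near $x$, the equivalence class of $S(x)$ is locally constant on $\Delta^{1/\kappa}$. As $S(u)=S_0$ and $S(v)=S_1$, the claim follows. □

### 3.4. No PTAS when the dimension is part of the input

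We use a standard consequence of the sparsification lemma [15], the quasi-linear PCP theorem [12] and degree reduction [21]. Consider 3-CNF formulas with $\nu$ variables, in which each clause has three distinct variables and each variable occurs in between 1 and $D$ clauses. Under ETH, there are constants $D$ and $\gamma\in(0,1)\cap\mathbb Q$ for which the following two cases cannot be distinguished in time $2^{O(\nu^{0.95})}$:

- the formula is satisfiable;
- every assignment violates at least a fraction $\gamma$ of the clauses.

**Proof of Theorem 1.6(ii).** Take such a formula with $\nu$ large. It has $\mu\ge\nu/3$ clauses. Put $\alpha:=\gamma/(10D+1)$. We construct polytopes $K$ and $P$ for which $\lambda\le1$ in the first case and $\lambda>1+\alpha$ in the second.

*Step (1): Arranging the formula in blocks.* Let $m=2^h$ satisfy $\nu^{1/20}\le m<2\nu^{1/20}$. Order the variables within each clause. We need a map from the variables to $\Gamma$ such that

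- each element of $\Gamma$ is the image of at most $2\nu/m^2$ variables;
- each triple in $\Gamma^3$ is the image of at most $2\mu/m^6$ clauses.

For a 6-wise independent uniform map, these thresholds are twice the expected counts. Each count has variance at most $3D$ times its mean. By Chebyshev's inequality, the probability that any threshold is exceeded is $O(m^{12}/\nu)=o(1)$. So we can find the map by searching a 6-wise independent family of polynomial size.

Pad each fiber with dummy variables to size $s:=\lfloor2\nu/m^2\rfloor$. An assignment is now a sign vector $z=(z_b)_{b\in\Gamma}\in(\mathbb R^s)^\Gamma$, of dimension $r=m^2s\le2\nu$, with $+1$ meaning true.

For $\tau,\tau'\in\Gamma$ and $1\le i\le2\mu/m^6$, form a *layer* as follows. For each $b\in\Gamma$, it contains the $i$th clause with image $(b,b+\tau,b+\tau')$, if there is one. The layers partition the clauses, and there are at most $2\mu/m^2$ of them.

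*Step (2): The polytopes.* For a clause $C$ with literals $\ell_1,\ell_2,\ell_3$, each a coordinate of $z$ or its negative, put

$$g_C(z):=(-1-\ell_1-\ell_2-\ell_3)_+.$$

On sign vectors, this is 2 if $C$ is violated and 0 otherwise. For a layer $\mathcal L$, let $g^{\mathcal L}(z)\in\mathbb R^\Gamma$ list these values, with 0 where a clause is missing. Also put

$$g^0(z):=\big((\|z_b\|_\infty-1)_+\big)_b,\qquad\|z\|_*:=N\big((\|z_b\|_\infty)_b\big).$$

Define

$$P:=\{z\mid N(g^0(z))\le\alpha,\ N(g^{\mathcal L}(z))\le\alpha\text{ for all }\mathcal L\},$$

$$K:=\{z\mid\|z\|_*\le2,\ \|z\|_1\le r\}.$$

We have $g^0_b\le\|z_b\|_\infty\le1+g_b^0$ and $g_b^{\mathcal L}\le\|z_b\|_\infty+\|z_{b+\tau}\|_\infty+\|z_{b+\tau'}\|_\infty$. By (a) and (b),

$$\|z\|_*\le\alpha/3\ \Longrightarrow\ z\in P\ \Longrightarrow\ \|z\|_*\le1+\alpha.\tag{3.1}$$

In particular, $P$ is bounded and $\Lambda\le6/\alpha$.

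*Step (3): The size of their descriptions.* Each entry of $g^0$ and $g^{\mathcal L}$ is a maximum of at most $2s+1$ affine functions with nonpositive constant terms. By (b), each condition defining $P$ amounts to at most $2^m(2s+1)^m$ linear inequalities with positive right-hand sides.

Let $K_0:=\{z\mid\|z\|_*\le2\}$. Let $\mathcal V$ consist of the vertices of $K_0$ with arbitrary sets of coordinates replaced by zero. By (c), $|\mathcal V|=2^{O(ms)}$. Since $K_0$ is invariant under sign changes, each of its nonnegative points is dominated coordinatewise by a convex combination of nonnegative vertices. It follows that $K_0\cap\mathcal O=\operatorname{conv}(\mathcal V\cap\mathcal O)$ for every closed orthant $\mathcal O$.

On $\mathcal O$, the condition $\|z\|_1\le r$ is a single linear inequality, so each vertex of $K\cap\mathcal O$ lies on an edge of $K_0\cap\mathcal O$. For each pair of points of $\mathcal V$ in a common orthant, intersect the segment between them with $K$ and record the endpoints. The recorded points have convex hull $K$.

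As $ms\le2\nu^{0.95}$, the form $p$ of Lemma 3.2 can be written down in time $2^{O(\nu^{0.95})}$.

*Step (4): The gap.* Note that $1/\lambda=\max_{z\in P}\|z\|_K$. A satisfying assignment lies in $P$ and has $\|z\|_K\ge1$. So $\lambda\le1$ in the first case.

Suppose now that some $z\in P$ has $\|z\|_K\ge1-\alpha$. Since $\alpha<1/3$, (3.1) gives $\|z\|_*/2<1-\alpha$, and so $\|z\|_1\ge(1-\alpha)r$. By (a), summing over all coordinates and all clauses,

$$\sum_i(|z_i|-1)_+\le s\|g^0(z)\|_1\le\alpha r,\qquad\sum_Cg_C(z)\le2\alpha\mu.$$

Let $\hat z$ be a sign vector nearest to $z$. Then

$$\|z-\hat z\|_1=2\sum_i(|z_i|-1)_++r-\|z\|_1\le3\alpha r\le18\alpha\mu.$$

Each variable occurs in at most $D$ clauses, so $\sum_Cg_C(\hat z)\le(2+18D)\alpha\mu<2\gamma\mu$. Thus $\hat z$ violates fewer than $\gamma\mu$ clauses. In the second case no such $z$ exists, and hence $\lambda>1/(1-\alpha)>1+\alpha$.

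Finally, $R\le3/\alpha$ by Lemma 3.2. The longest bar of an $\varepsilon$-approximation of $\mathcal B_{r-1}(p)$ has length within $2\varepsilon R$ of $\lambda/4$, where an empty barcode counts as length 0. For $\varepsilon=\alpha^2/50$, this error is less than $\alpha/8$. A polynomial time algorithm would therefore distinguish the two cases in time $2^{O(\nu^{0.95})}$. □

## 4. Concluding remarks

### 4.1. Counting long bars

A bar longer than $\varepsilon R$ must be matched in every $(\varepsilon/3)$-approximation. For fixed $d$, the construction in Section 2.5 therefore shows that $\mathcal B_j(p)$ has at most $n^{O(j+\sqrt{j+1}/\varepsilon)}$ such bars. There are at most $n^{O(\varepsilon^{-2}\log^2n)}$ of them in all dimensions together. Of the exponentially many bars that $\mathcal B_0(p)$ may contain, only $n^{O(1/\varepsilon)}$ can be this long.

### 4.2. Barcodes over polytopes

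As in [10,20], a polynomial $p$ on the convex hull of the columns of a matrix $U$ can be pulled back to $p(Ux)$ on a simplex. The map $U$ sends sublevel sets onto sublevel sets and has convex fibers. By the Vietoris–Begle theorem, the barcodes agree. Theorems 1.2 and 1.4 thus hold for polytopes given by their vertices, with $n$ the number of vertices.

### 4.3. Vertices and facets

Take $K=P$ in Lemma 3.2 and apply Theorem 1.2. It follows that a centrally symmetric polytope of dimension $r$ has at least $e^{\sqrt r/64}$ vertices and facets in total. Up to the constant, this is a known consequence of the Figiel–Lindenstrauss–Milman inequality [14]. Theorem 1.2 can be read as an extension of that consequence to arbitrary polynomials. A different topological counterpart of the inequality, for complexes with a free involution, is discussed in [23].

### 4.4. Remaining gaps

We have not optimized the dependence on $d$. For growing $s$, a factor of order $\log s$ separates Theorem 1.2 from Theorem 1.5(ii). Also, Theorem 1.6(ii) excludes polynomial time under ETH, but it does not show that the exponent $\log^2n$ in Theorem 1.4(iii) is optimal.
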